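\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}[1]{\mathcal{#1}}

\title{Capacity of Arbitrarily Long Finite-Buffer Line Networks of Erasure Channels with Large Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study line networks of memoryless packet erasure channels without feedback, where a packet has $T$ bits and each intermediate node can store a prescribed number of packets. For fixed $T$ and bounded buffers, the rates of the existing batched codes tend to zero with the number of hops $L$. We show that the capacity, in packets per slot, is within $O(T^{-1/6}\sqrt{\ln T})$ of the throughput of ideal hop-by-hop retransmission with the same buffers. The implied constant does not depend on $L$, the erasure probabilities or the buffer sizes. Headers and stored control data are fully charged, except for a slot counter of $O(\ln T+\ln\ln L)$ bits at each node. The capacity is thus determined for every buffer size, uniformly in the network length, up to a term that vanishes for large packets. With one-packet buffers and erasure probability $\epsilon$, its limit as $L\to\infty$ is $(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$ up to this term.
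\end{abstract}

\section{Introduction}

A packet that crosses many lossy links is handled by many nodes, none of which can store much. In this paper, we ask what rate a \emph{given} set of buffers can support when the packet length is fixed and the number of hops is arbitrary.

We consider a line network of $L$ packet erasure channels without feedback. Packets have $T$ bits, link $\ell$ has erasure probability $\epsilon_\ell$, and intermediate node $\ell$ has a buffer of $m_\ell$ packets. With unlimited buffers, the capacity is the min-cut $\min_\ell(1-\epsilon_\ell)$ packets per slot.

Two lines of work address finite buffers, and they suggest very different answers. The first fixes the network. Vellambi, Torabkhani and Fekri~\cite{vellambi} showed that the capacity with hop-by-hop feedback is the throughput $\Gamma$ of a tandem queue with blocking. They also showed that random linear recoding over a large field attains this throughput without feedback (see also~\cite{lun}). There the field grows after the network is chosen, and the coefficient vectors are not counted against the rate.

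The second fixes the channel alphabet and lets $L$ grow. Niesen, Fragouli and Tuninetti~\cite{niesen} proved that the rate decays exponentially in $L$ for identical nodes that process blocks of a fixed length, and that buffers of order $\ln L$ suffice to approach the min-cut. Yang and Wang~\cite{yangwang} proved upper bounds for the general class of \emph{batched codes}, which were extended in~\cite{wang}. The rate is exponentially small in $L$ if the inner blocklength is bounded, and is $O(1/\ln L)$ if the batch size is bounded. The latter bound applies to random linear recoding of batches, because a coefficient vector has to fit in a packet. Yang and Wang note that the capacity under buffer size constraints is open, and ask whether their bound survives without the batched code constraint.

We show that the first answer is the right one even when $L$ grows at a fixed packet length. For an absolute constant $c$, the capacity $C$ in bits per slot satisfies
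\begin{equation}\label{eq:main}
  \Gamma-c\,T^{-1/6}\sqrt{\ln T}\ \le\ C/T\ \le\ \Gamma
\end{equation}
for all $L$, all erasure probabilities and all $m_\ell\ge1$ (Theorem~\ref{thm:main}; see Table~\ref{tab:1}). As in the first version of~\cite{wang}, a node's operation may depend on a slot counter that is accounted for separately. Everything else that the node remembers must fit in its $m_\ell T$ bits.

Hence one packet length serves all line networks at once, and with it feedback is almost useless. For large $T$, bounded buffers do not force the rate to zero, and \eqref{eq:main} gives the level at which it settles. For example, a long line with $1\%$ erasures and one-packet buffers has capacity close to $9/11$ packets per slot. The bounds of~\cite{yangwang} do not apply to our code, since it also repairs errors across batches. The upper bound in \eqref{eq:main} is essentially that of~\cite{vellambi}. Our contribution is the lower bound.

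\begin{table}[tb]
\centering
\caption{Rates without feedback for $L$ identical erasure channels. Rates and buffers are in packets, and slot counters are not included.}
\label{tab:1}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
scheme & buffer & $T$ & rate\\
\midrule
fixed blocks \cite{niesen,yangwang} & $O(1)$ & fixed & $e^{-\Theta(L)}$\\
fixed batch size \cite{yangwang,wang} & $O(1)$ & fixed & $\Theta(1/\ln L)$\\
decode-forward \cite{niesen} & $O(\ln L)$ & fixed & near $1-\epsilon$\\
linear recoding \cite{vellambi} & any $m$ & depends on $L$ & near $\Gamma$\\
this paper & any $m$ & fixed & near $\Gamma$, see \eqref{eq:main}\\
\bottomrule
\end{tabular}
\end{table}

The obstacle is that coefficient vectors stay short only if batches are decoded along the way, while a node with a small buffer cannot hold a batch. We overcome it with two ideas. The first is a \emph{timetable}: there are fixed latencies with which a short batch, recoded but never decoded, travels at a rate near $\Gamma$ over a number of hops exponential in its length. The second is \emph{staggered decoding}: packets are cut into many thin lanes, and each node decodes only one lane, which takes a small fraction of its buffer.

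Each lane then sees a line of decoders joined by links with rare erasures. These are repaired by a hierarchical code. Its principle is that of the one-dimensional memories of Cirel'son~\cite{cirelson} and G\'acs~\cite{gacs}, with component rates tending to one as in~\cite{elias,yamasaki,gidney}. We give a self-contained version for our setting.

After describing the model (Section~\ref{sec:model}), we study the cuts of the network and prove the upper bound (Section~\ref{sec:cuts}). We then construct the code (Section~\ref{sec:ach}).

\section{Line Networks with Finite Buffers}
\label{sec:model}

\subsection{General Description}

The nodes are $0,1,\ldots,L$, and link $\ell$ goes from node $\ell-1$ to node $\ell$. In slot $i$, link $\ell$ has input $U_\ell[i]\in\{0,1\}^T$. Its output $Y_\ell[i]$ is $U_\ell[i]$ if $Z_\ell[i]=1$, and is the erasure symbol $\perp$ if $Z_\ell[i]=0$. The variables $Z_\ell[i]$ are independent of each other and of the message, and $\Pr\{Z_\ell[i]=0\}=\epsilon_\ell$.

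For $1\le\ell<L$, let $m_\ell$ be a positive integer. The buffer content $B_\ell[i]\in\{0,1\}^{m_\ell T}$ of node $\ell$ is initially zero, and
\begin{equation}\label{eq:recode}
\begin{aligned}
  B_\ell[i]&=\phi_{\ell,i}(B_\ell[i-1],Y_\ell[i]),\\
  U_{\ell+1}[i]&=\psi_{\ell,i}(B_\ell[i]).
\end{aligned}
\end{equation}
The \emph{recoding functions} $\phi_{\ell,i}$ and $\psi_{\ell,i}$ are arbitrary. A node can only send what it can compute from its buffer, and we may think of slot $i$ of link $\ell$ as occurring at time $i+\ell$.

The source and the destination are unconstrained. A code of length $n$ maps a uniform message to $U_1[1],\ldots,U_1[n]$ and estimates it from $Y_L[1],\ldots,Y_L[n]$. The capacity $C$ is the supremum of the rates, in bits per slot, at which the error probability can be made to vanish as $n\to\infty$.

\subsection{Throughput with Retransmission}

Suppose for comparison that each node repeats its oldest packet until the next node accepts it, and that a node accepts an unerased packet whenever it has room. We call this scheme \emph{ARQ}. Let $D_\ell[i]$ be the number of packets accepted over link $\ell$ by slot $i$. Then $D_\ell[0]=0$ and
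\begin{equation}\label{eq:arq}
\begin{split}
D_\ell[i]=\min\{&D_\ell[i-1]+Z_\ell[i],\ D_{\ell-1}[i],\\
&D_{\ell+1}[i-1]+m_\ell\},
\end{split}
\end{equation}
where terms that refer to nonexistent links are omitted.

As is usual for tandem queues (see, e.g.,~\cite{martin}), we solve \eqref{eq:arq} by paths. On the points $(\ell,i)$ with \emph{column} $1\le\ell\le L$ and \emph{row} $i\in\mathbb Z$, draw three kinds of arcs:
\begin{itemize}
\item \emph{stay} arcs $(\ell,i-1)\to(\ell,i)$ of cost $Z_\ell[i]$;
\item \emph{forward} arcs $(\ell,i)\to(\ell+1,i)$ of cost $0$;
\item \emph{backward} arcs $(\ell+1,i-1)\to(\ell,i)$ of cost $m_\ell$.
\end{itemize}
Let $d(u,v)$ be the least cost of a path from $u$ to $v$, or $\infty$ if there is none. By \eqref{eq:arq}, $D_\ell[i]=d((1,0),(\ell,i))$. Write
\[
a_t(k,\ell)=\E\,d((k,0),(\ell,t)).
\]
Concatenating paths gives
\begin{equation}\label{eq:sub}
a_{s+t}(j,\ell)\le a_s(j,k)+a_t(k,\ell).
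\end{equation}
On the other hand, a path from $(1,0)$ to $(L,s+t)$ can be split in row $s$, and both parts can be extended by forward arcs to run from column $1$ to column $L$. So $a_t(1,L)$ is superadditive in $t$, and the \emph{ARQ throughput}
\begin{equation}\label{eq:gamma}
\Gamma\triangleq\lim_{n\to\infty}\frac{\E D_L[n]}{n}=\sup_{n\ge1}\frac{\E D_L[n]}{n}
\end{equation}
exists. Clearly $\Gamma\le\min_\ell(1-\epsilon_\ell)$.

\section{Cuts of the Line Network}
\label{sec:cuts}

\subsection{Upper Bound}

A path describes a cut whose position changes with time.

\begin{proposition}\label{prop:upper}
$C\le\Gamma T$, even if every node knows all erasures in advance.
\end{proposition}
\begin{proof}
Fix the erasure pattern $Z$ and a cheapest path from $(1,0)$ to $(L,n)$. Follow the path, revealing $Y_\ell[i]$ on a stay arc into $(\ell,i)$ and $B_\ell[i]$ on a backward arc into $(\ell,i)$. This reveals $TD_L[n]$ bits in total.

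We claim that, on reaching $(\ell,i)$, the revealed bits determine $B_k[i]$ for all $\ell\le k<L$, and $Y_L[1],\ldots,Y_L[i]$. This holds at $(1,0)$ and is preserved by forward arcs. For the other arcs, it follows by applying \eqref{eq:recode} in slot $i$ at successive nodes, starting from the variable just revealed. Hence the destination's observation has entropy at most $T\,\E D_L[n]\le n\Gamma T$ given $Z$. Since $Z$ is independent of the message, Fano's inequality completes the proof.
\end{proof}

\subsection{Mean and Fluctuation of the Cost}

A path enters each row at most once, so changing all the $Z_\ell[i]$ of one row changes its cost by at most $1$. Suppose that $v$ is reachable from $u$ and lies $t$ rows later, and let $X=d(u,v)-\E d(u,v)$. The bounded differences inequality~\cite{mcdiarmid} gives, for $\theta,x>0$,
\begin{equation}\label{eq:conc}
\E e^{-\theta X}\le e^{\theta^2t/8},\qquad \Pr\{X\le-x\}\le e^{-2x^2/t}.
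\end{equation}
These bounds do not involve $L$. We control the mean by a potential, constructed as for shortest paths in a graph without negative cycles.

\begin{lemma}\label{lem:pot}
There is a real function $g$ on $\{1,\ldots,L\}$ such that for all $k,\ell$ and $t\ge0$,
\begin{equation}\label{eq:pot}
a_t(k,\ell)\ge\Gamma t+g(\ell)-g(k).
\end{equation}
In particular, $0\le g(\ell)-g(\ell+1)\le m_\ell-\Gamma$.
\end{lemma}
\begin{proof}
By \eqref{eq:sub}, $a_{rt}(1,L)\le r\,a_t(1,1)$ for all $r\geq 1$, so $a_t(1,1)\ge\Gamma t$. Returning to column $1$ by backward arcs, we get
\[
a_s(1,\ell)+\sum_{k<\ell}m_k\ \ge\ a_{s+\ell-1}(1,1)\ \ge\ \Gamma s.
\]
Therefore $g(\ell)\triangleq\inf_{s\ge0}[a_s(1,\ell)-\Gamma s]$ is finite. By \eqref{eq:sub}, for every $s$,
\[
g(\ell)\le[a_s(1,k)-\Gamma s]+a_t(k,\ell)-\Gamma t.
\]
Taking the infimum over $s$ gives \eqref{eq:pot}. The last claim follows from $a_0(\ell,\ell+1)=0$ and $a_1(\ell+1,\ell)\le m_\ell$.
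\end{proof}

\subsection{Reduction to Small Buffers}

From now on, let $0<\delta\le1/4$ and
\[
m^*=\lceil\delta^{-1}\ln(2/\delta)\rceil+1.
\]

\begin{lemma}\label{lem:trunc}
Let $\Gamma'$ be the ARQ throughput when each $m_\ell$ is replaced by $\min\{m_\ell,m^*\}$. Then $\Gamma'\ge\Gamma-\delta$. If $m_\ell\ge m^*$ for all $\ell$, then $\Gamma'\ge\min_\ell(1-\epsilon_\ell)-\delta$.
\end{lemma}
\begin{proof}
Call node $\ell$ \emph{large} if $m_\ell\ge m^*$, and call the arcs between columns $\ell$ and $\ell+1$ its \emph{crossings}. Let $L_0$ be the number of large nodes. A path from $(1,0)$ to $(L,n)$ crosses each of them forward once more than backward. If it has $b$ backward crossings, then removing all its crossings leaves $2b+L_0+1$ pieces, with durations $t_j\ge0$ that sum to $n-b$. The durations and the directions of the crossings form the \emph{skeleton} of the path. They determine the endpoints $u_j,v_j$ of all pieces.

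A piece has the same cost in both networks, which is at least $d(u_j,v_j)$. For a fixed skeleton, the centered variables $X_j=d(u_j,v_j)-\E d(u_j,v_j)$ depend on disjoint rows and are independent. When we sum \eqref{eq:pot} over the pieces, the terms in $g$ add up to
\[
c_0=g(L)-g(1)-\sum_{\ell\text{ large}}(g(\ell+1)-g(\ell)),
\]
which depends neither on $n$ nor on the skeleton. So the cost of the path in the new network is at least
\begin{align*}
&bm^*+\Gamma(n-b)+c_0+\textstyle\sum_jX_j\\
&\quad\ge(\Gamma-\delta)n+b(m^*-1)+c_0+\textstyle\sum_j(\delta t_j+X_j).
\end{align*}

Let $D'_L[n]$ be the least cost in the new network. We sum over skeletons, using \eqref{eq:conc} with $\theta=4\delta$ and $\sum_{t\ge0}e^{-2\delta^2t}\le\delta^{-2}$:
\begin{align*}
&\E\exp\{-4\delta(D_L'[n]-(\Gamma-\delta)n)\}\\
&\qquad\le e^{-4\delta c_0}\sum_{b\ge0}e^{-4\delta b(m^*-1)}(2\delta^{-2})^{2b+L_0+1}.
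\end{align*}
The series has ratio at most $(\delta/2)^4\cdot4\delta^{-4}=1/4$, so the right side is finite and independent of $n$. Jensen's inequality gives $\E D'_L[n]\ge(\Gamma-\delta)n-O(1)$, which is the first claim.

If all intermediate nodes are large, each piece stays in one column, and its mean cost is at least $t_j\min_\ell(1-\epsilon_\ell)$. The same computation then applies to the costs of the pieces themselves, with this minimum in place of $\Gamma$ and with $c_0=0$.
\end{proof}

\section{Achievability}
\label{sec:ach}

\subsection{Batches on a Timetable}

In this subsection, assume that $m_\ell\le m^*$ for all $\ell$ and that $\Gamma\ge3\delta$. Fix an integer $N\ge(m^*+3)/\delta$, and put
\[
R=\Gamma-\delta,\quad\gamma=\lceil m^*/R\rceil,\quad M=\lfloor(R-\delta)N\rfloor-1.
\]
Then $1\le M\le N$ and $\gamma\le N$. Since $R\gamma\le m^*+1$,
\begin{equation}\label{eq:rate}
\frac{M}{N+\gamma}\ge R-\delta-\frac{m^*+3}{N}\ge\Gamma-3\delta.
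\end{equation}
The \emph{timetable} is $\tau_\ell=\lfloor-g(\ell)/R\rfloor$, and the \emph{window} of link $\ell$ consists of the slots $\tau_\ell+1,\ldots,\tau_\ell+N$. By Lemma~\ref{lem:pot},
\begin{equation}\label{eq:lag}
0\le\tau_{\ell+1}-\tau_\ell<(m^*-\Gamma)/R+1<\gamma.
\end{equation}

A \emph{segment} is a set of consecutive links. We send a batch of $M$ payloads over a segment by linear network coding with coefficient vectors~\cite{chou,ho}. A \emph{word} is a vector over $\F_q$ made of a header in $\F_q^M$ and a payload.
\begin{itemize}
\item The first node attaches the $M$ unit vectors to the payloads. In each slot of its outgoing window, it sends a linear combination of these $M$ words.
\item An inner node $\ell$ stores $m_\ell$ words, initially zero. In each slot from $\tau_\ell+1$ to $\tau_{\ell+1}+N$, it replaces them by linear combinations of the stored words and the received word. The latter is taken as zero if it is erased or lies outside the incoming window. In each slot of its outgoing window, the node then sends a linear combination of its stored words.
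\item The last node keeps the received words that increase the rank of its headers, and decodes if the rank reaches $M$.
\end{itemize}
The coefficients depend only on the node and the slot. By \eqref{eq:lag}, a batch can be started every $N+\gamma$ slots, and no inner node ever holds two batches.

\begin{lemma}\label{lem:batch}
For any segment of at most $K$ links, the coefficients can be chosen so that decoding fails with probability at most
\[
K^2N^2e^{-8\delta^2N}+2KN^2/q.
\]
\end{lemma}
\begin{proof}
First run ARQ on the segment, with $Z_\ell[i]$ replaced by $0$ outside the windows. Define the \emph{phase} of $(\ell,i)$ as $i-\tau_\ell$. The number of words delivered is the least modified cost of a path within the segment, from phase $0$ in the first column to phase $N$ in the last.

On such a path, let $u$ be the last point of phase at most $0$, and let $v$ be the first later point of phase at least $N$. Every stay arc between $u$ and $v$ ends at a phase in $\{1,\ldots,N\}$, so its cost is unmodified. The path therefore costs at least $d(u,v)$. By \eqref{eq:lag}, an arc raises the phase by at most $\gamma$, so there are at most $K\gamma\le KN$ choices for each of $u$ and $v$.

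Fix such a pair $u=(k,i)$ and $v=(\ell,i+t)$. Then $t\ge1$ and $t-\tau_\ell+\tau_k\ge N$, so Lemma~\ref{lem:pot} gives
\[
\E d(u,v)\ge\delta t+R(t-\tau_\ell+\tau_k-1)\ge\delta t+RN-1.
\]
By \eqref{eq:conc},
\[
\Pr\{d(u,v)<M\}\le e^{-2\delta^2(t+N)^2/t}\le e^{-8\delta^2N}.
\]
Thus ARQ delivers $M$ words except with probability at most $K^2N^2e^{-8\delta^2N}$.

Now fix an erasure pattern for which it does. Routing the $M$ words as ARQ does is one choice of the coefficients. Hence some $M\times M$ minor of the received headers is a nonzero polynomial in the coefficients. Each header entry has degree at most $K(N+\gamma)$, so the minor has degree at most $2KN^2$. For independent uniform coefficients, it vanishes with probability at most $2KN^2/q$ by the Schwartz--Zippel lemma~\cite{schwartz}. After averaging over the erasures, some fixed choice of coefficients attains the stated bound.
\end{proof}

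The point of Lemma~\ref{lem:batch} is that $K$ may be much larger than $N$. It cannot be arbitrarily large, so lost batches must be repaired inside the network.

\subsection{Lines with Rare Erasures}

Let $\mc A$ be a finite vector space over $\F_2$. In a \emph{symbol line}, each link carries one element of $\mc A\cup\{\perp\}$ per step, and replaces it by $\perp$ with probability at most $p$. These events are independent over links and steps, and independent of the message. Each intermediate node has two registers with values in $\mc A\cup\{\perp\}$. Its output and new registers in step $i$ are functions of $i$, its input in step $i$ and its old registers.

\begin{lemma}\label{lem:rare}
If $p\le(\delta/30)^{24}$, a symbol line of at most $L$ links supports $1-\delta$ symbols of $\mc A$ per step. The node operations can be periodic, with period at most $(30/\delta)^4+\ln^{33}(2L/\delta)$.
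\end{lemma}
\begin{proof}
\emph{Parameters.} Let $r_1$ be the power of two in $[12/\delta,24/\delta)$, and put $r_j=2^{j-1}r_1$ and $P_j=r_j^2$. Starting from $k_0=w_0=1$, define
\[
k_j=(P_j^2-r_jP_j)k_{j-1},\quad w_j=(P_j+1)(P_j+r_j)w_{j-1}.
\]
Then $k_j/w_j\ge1-\sum_i3/r_i\ge1-\delta/2$. Also, $w_1\le2r_1^4\le(30/\delta)^4$, and $w_{j+1}\le16w_j^2\le w_j^3$ for $j\ge1$. Put $p_0=w_1^{-6}\ge p$ and $p_j=p_{j-1}^{r_j/8}$. As $r_j\ge64$, induction gives
\begin{equation}\label{eq:pj}
p_{j-1}\le w_j^{-6}.
\end{equation}
At level $j$ we write $r$ and $P$ for $r_j$ and $P_j$.

Index $P^2$ bits by the points of the affine plane over $\F_P$, and impose a parity check on every line of $r$ parallel classes. There are $rP$ checks, so there is a systematic linear encoder with $P^2-rP$ inputs whose codewords satisfy them. Each coordinate is the sum of the other coordinates on any of the $r$ chosen lines through it. We call these $r$ pairwise disjoint sets its \emph{repair sets}.

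\emph{Blocks.} A $0$-block with content $x\in\mc A$ is one step that carries $x$ or $\perp$. It is \emph{sound} if it carries $x$.

For $j\ge1$, split $x\in\mc A^{k_j}$ into $P^2-rP$ vectors in $\mc A^{k_{j-1}}$, and encode them into $P^2$ such vectors, the \emph{entries} of $x$. Divide an interval of $w_j$ steps into $P+1$ \emph{groups}. Each group has $P$ \emph{entry places} followed by $r$ \emph{scratch places}, all of length $w_{j-1}$. The interval is a \emph{$j$-block with content $x$} if the entry places of its first $P$ groups hold $(j-1)$-blocks whose contents are the entries of $x$, in a fixed order. It is \emph{sound} if at most $r/4$ of these sub-blocks are unsound.

A sound block can be decoded recursively, since each unsound entry has a repair set of sound entries. The encoding is linear over $\F_2$, so a node that holds $y\in\mc A$ in a register can perform two operations:
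\begin{itemize}
\item \emph{create} a sound block with content $(y,0,\ldots,0)$;
\item \emph{add} $y$ to one coordinate of the content of a passing block, by adding $y$ to the unerased symbols in a fixed set of steps. This does not affect soundness.
\end{itemize}
If the register holds $\perp$ instead, the node fills the interval with $\perp$. The result is an unsound block with the intended content. Thus no symbol of a block is ever wrong.

\emph{Runs.} For $1\le s\le k_j$, we construct a \emph{$j$-run showing $s$}. It consists of consecutive links and of operations for the nodes strictly between them. It acts on any prescribed family of $j$-blocks whose starting steps are congruent modulo $w_j$, and has two properties.
\begin{enumerate}
\item[(a)] Each block leaves with the same content $x$, after a delay that is the same for all blocks. A fixed set of steps in the leaving block, its \emph{display}, carries only $x_s$ and $\perp$.
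\item[(b)] Each block has a \emph{bad} event of probability at most $p_j$. Different blocks have bad events that depend on disjoint sets of erasures on the links of the run. A block that enters sound and is not bad leaves sound, with $x_s$ appearing in its display.
\end{enumerate}
A $0$-run is one link. The display is the block itself, and the bad event is its erasure.

A $j$-run is a sequence of $(j-1)$-runs, applied to all sub-blocks in use. The node between two of them performs one of the operations below for every $j$-block, and forwards all other symbols. We number the groups of a block $1,2,\ldots$, continuing beyond its end, in a frame that follows the delays of the $(j-1)$-runs.

Suppose that the entries occupy groups $h,\ldots,h+P-1$. To \emph{fetch} the $s'$th coordinate $y$ of an entry, do the following for $i=1,\ldots,r$. Perform a $(j-1)$-run showing $s'$. The next node reads an unerased symbol from the display of each entry in the $i$th repair set, and sums these symbols, which takes two registers. It obtains $y$, or $\perp$ if one of the displays is entirely erased. From this value it creates a sub-block in the $i$th scratch place of group $h+P-1$, which comes after all the entries. After these $r$ rounds, perform one more $(j-1)$-run, showing $1$. The displays of the $r$ scratch sub-blocks now carry only $y$ and $\perp$.

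The $j$-run has stages $h=1,\ldots,P$. Stage $h$ copies the entries of group $h$ to group $h+P$, one coordinate at a time. Each coordinate is fetched, and the node that follows the fetch takes an unerased symbol from the scratch displays, or $\perp$ if there is none. With it, the node creates the new sub-block if this is the first coordinate, and otherwise adds it to the appropriate coordinate of that sub-block. The scratch sub-blocks are then discarded. At the end of the stage, group $h$ is discarded too.

After stage $P$, the entries occupy groups $P+1,\ldots,2P$ in their original order. The run ends with a fetch of $x_s$, whose scratch displays together form the display of the block.

A block uses only groups $h,\ldots,h+P$ in stage $h$, and only groups $P+1,\ldots,2P$ in the last fetch. All blocks go through the stages together, so they never compete for a place or for a register. This proves (a).

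\emph{Failure probability.} Call a $j$-block bad if more than $r/4$ bad events occur among its sub-blocks during the run. The number of such events is at most
\[
(P+1)(P+r)\cdot(P^2k_{j-1}+1)(r+1)\le w_j^3.
\]
They depend on disjoint sets of erasures, which are also disjoint from those of other blocks. By independence and \eqref{eq:pj}, the block is bad with probability at most
\[
(w_j^3p_{j-1})^{r/4}\le p_{j-1}^{r/8}=p_j.
\]

Suppose that the block enters sound and is not bad. Call a sub-block \emph{spoiled} if it enters the $j$-run unsound, or is bad in one of the $(j-1)$-runs. At most $r/2$ sub-blocks are spoiled, and at most $r/4$ of them are created during the run.

We show by induction over the fetches that the unspoiled sub-blocks in entry places are sound, and that each fetch displays its value. In a fetch, the $r$ repair sets, each together with its scratch sub-block, are disjoint. So one of them contains no spoiled sub-block. Its scratch sub-block is created sound and displays $y$. Consequently, new entries are created sound, and remain sound unless they are spoiled. All the entries that leave the run were created during it, which proves (b).

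\emph{The code.} Let $J\ge1$ be the least integer with $p_J\le\delta/(2L)$. The source sends consecutive $J$-blocks. The line performs consecutive $J$-runs, and the destination completes the last one internally, without erasures. There are at most $L$ runs, so each block is independently free of bad events with probability at least $1-\delta/2$. Such a block arrives sound. An outer erasure code therefore achieves every rate below $(1-\delta/2)^2$, which exceeds $1-\delta$. The fixed delay does not affect the rate.

The period is $w_J$. Since $2r_i^4\le(r_i/8)^{11}$, we have $w_j\le\ln^{11}(1/p_j)$. Hence either $J=1$, or $w_J\le w_{J-1}^3\le\ln^{33}(2L/\delta)$.
\end{proof}

\subsection{Staggered Decoding}

We now use whole batches as the symbols of Lemma~\ref{lem:rare}. A node of the symbol line must then store several batches. We make room for them by using words much shorter than a packet.

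\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for all $L\ge1$, $T\ge2$, $\epsilon_\ell\in[0,1]$ and integers $m_\ell\ge1$, the network of Section~\ref{sec:model} satisfies
\[
\Gamma-c\,T^{-1/6}\sqrt{\ln T}\ \le\ C/T\ \le\ \Gamma.
\]
The lower bound is achieved by recoding functions that are periodic in the slot index, with period $(T\ln 3L)^{O(1)}$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let each node use only $\min\{m_\ell,m^*\}$ packets of its buffer. By Lemma~\ref{lem:trunc}, the resulting network has throughput $\Gamma'\ge\Gamma-\delta$. We will achieve the rate $(\Gamma'-6\delta)T$, so we may assume $\Gamma'\ge6\delta$. Below, $m_\ell$, $M$ and $\gamma$ refer to this network.

\emph{Parameters.} Put
\[
N=\lceil A\delta^{-2}\ln(1/\delta)\rceil,\quad K=\lceil4N/\delta\rceil,\quad p=(\delta/30)^{24}.
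\]
For a large enough absolute constant $A$, both $N\ge(m^*+3)/\delta$ and $K^2N^2e^{-8\delta^2N}\le p/2$ hold for all $\delta\le1/4$. Let $q$ be the least power of two with $q\ge4KN^2/p$. Then $\log_2q=O(\ln(1/\delta))$, and the bound of Lemma~\ref{lem:batch} is at most $p$. Assume that
\begin{equation}\label{eq:T}
T\ge\delta^{-1}K(N+1)\log_2q,
\end{equation}
where the right side is $O(\delta^{-6}\ln^3(1/\delta))$. Let a word consist of
\[
\lambda=\left\lfloor\frac{T}{(K+4M)\log_2q}\right\rfloor
\]
elements of $\F_q$. A packet carries $K$ words, one for each of $K$ \emph{lanes}. The number of payload bits in a packet is
\begin{equation}\label{eq:payload}
\begin{split}
K(\lambda-M)\log_2q&\ge\frac{KT}{K+4M}-K(M+1)\log_2q\\
&\ge(1-2\delta)T.
\end{split}
\end{equation}

\emph{One lane.} The \emph{decoders} of lane $\kappa\in\{0,\ldots,K-1\}$ are the intermediate nodes $\ell\equiv\kappa\pmod K$. They divide the network into segments of at most $K$ links. Over each segment, the lane sends one batch every $N+\gamma$ slots as in Lemma~\ref{lem:batch}. We shift the timetable of each segment by a constant, so that the outgoing window of a decoder starts right after its incoming window.

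Let $\mc A$ be the set of $M$-tuples of payloads. A decoding failure is read as $\perp$, and $\perp$ is sent by setting all words, including their headers, to zero. Failures for different batches or segments of one lane depend on disjoint sets of erasures. The lane is therefore a symbol line with erasure probability at most $p$, whose intermediate nodes are the decoders. We run the code of Lemma~\ref{lem:rare} on it.

\emph{Buffers.} Node $\ell$ is a decoder for exactly one lane. For this lane, it stores the incoming batch, the outgoing batch and two registers. This takes $4M$ words, with zero headers marking $\perp$. For each other lane, it stores $m_\ell$ words. The total is at most $m_\ell(K+4M)$ words, and hence at most $m_\ell T$ bits.

\emph{Rate.} Each lane carries its own message with its own outer code. By the union bound, the dependence between lanes does not matter. By \eqref{eq:rate}, \eqref{eq:payload} and Lemma~\ref{lem:rare},
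\[
C/T\ge(1-2\delta)(1-\delta)(\Gamma'-3\delta)\ge\Gamma'-6\delta\ge\Gamma-7\delta.
\]
Take $\delta=c'T^{-1/6}\sqrt{\ln T}$ for a large absolute constant $c'$. If $\delta\le1/4$, then \eqref{eq:T} holds. Otherwise $\Gamma-7\delta<0$ and there is nothing to prove. Finally, the period is $N+\gamma$ times that of Lemma~\ref{lem:rare}, which is the same for all lanes.
\end{proof}

\subsection{Capacity Scalability}

For identical links, we can make the behavior in $L$ explicit.

\begin{corollary}
Let $C_L$ be the capacity when $\epsilon_\ell=\epsilon\in(0,1)$ and $m_\ell=m$ for all $\ell$, and let $\eta=c\,T^{-1/6}\sqrt{\ln T}$.
\begin{enumerate}
\item When $m=1$,
\[
\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}-\eta\ \le\ \lim_{L\to\infty}\frac{C_L}{T}\ \le\ \frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}.
\]
\item When $m\ge2$, $C_L/T\ge1-\epsilon-O((\ln m)/m)-\eta$, uniformly in $L$ and $\epsilon$.
\end{enumerate}
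\end{corollary}
\begin{proof}
Part 2) follows from Theorem~\ref{thm:main} and the second claim of Lemma~\ref{lem:trunc} with $\delta=2(\ln m)/m$. It is trivial when this $\delta$ exceeds $1/4$.

For part 1), $C_L$ is nonincreasing, since the destination can simulate an extra hop. It remains to find the limit of $\Gamma$. This is the known maximal current of the exclusion process with sequential update~\cite{rajewsky}, and we include a derivation.

For $L\ge2$, let $t(\ell,k)$ be the slot in which ARQ moves packet $k$ over link $\ell$. Then $t(1,1)=1+G(1,1)$, and otherwise
\[
t(\ell,k)=\max\{t(\ell-1,k),\,t(\ell+1,k-1)+1\}+G(\ell,k),
\]
with nonexistent terms omitted. The waiting times $G$ are independent, and $\Pr\{G=j\}=(1-\epsilon)\epsilon^j$ for $j\ge0$. Use the coordinates $(x,y)=(\ell+k-1,k)$. Then $t(1,k)-k$ is the largest weight of an up-right lattice path from $(1,1)$ to $(k,k)$ in the strip $0\le x-y<L$. By superadditivity, this weight divided by $k$ tends almost surely to a constant $\omega_L$. Since $0\le D_1[n]-D_L[n]<L$, we have $\Gamma=1/(1+\omega_L)$.

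Without the strip constraint, the mean largest weight divided by $k$ tends to $\omega=(1+\sqrt\epsilon)^2/(1-\epsilon)-1$ \cite[Theorem~1.1]{johansson}. Hence $\omega_L\le\omega$. When $L\ge2k$, we can chain $k\times k$ squares inside the strip, so $\omega_L\to\omega$. Therefore $\Gamma\to1/(1+\omega)=(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$.
\end{proof}

\section{Concluding Remarks}

We determined the capacity of finite-buffer line networks of memoryless packet erasure channels, up to an error that depends only on the packet length and vanishes as it grows. The small buffers absorb the fluctuations of the links as well as they would with feedback, while the memory needed for decoding is shared among many nodes.

Our constants are large, and the bound says nothing for short packets. We do not claim that the exponent $1/6$ is optimal. It would be useful to know the true order of the loss in $T$, and how staggered decoding performs by itself at practical lengths.

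Our nodes use a slot counter and position-dependent recoding functions, and we have not shown that the same rates are possible without them. Bursty erasures, and networks with more than one path, also remain to be studied.

\end{document}
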